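# A Characterisation of Size-Independent Robustness to Spatio-Temporally Correlated Packet Loss for Linear Agents on Undirected Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable multiagent system tolerates sufficiently weak correlations in its packet loss, but the tolerable amount may shrink to zero as agents are added. This paper determines when that happens. We consider identical discrete-time linear agents on connected undirected graphs, with symmetric losses and a common bound on the Laplacian eigenvalues. The loss-free design is assumed stable for every positive eigenvalue up to this bound. Robustness is measured by an interval for the conditional transmission probabilities.

We prove that a family of such networks reaches mean-square consensus with a size-independent margin if and only if the graphs are expanders or the agent is a cascade of blocks that behave like first-order consensus. In these cases we give an explicit margin, which allows arbitrary spatial correlation and arbitrary memory. For every other agent and every interval of positive length, a Markov chain with probabilities in that interval causes mean-square divergence on *every* such graph of sufficiently small algebraic connectivity. For a class of double-integrator formations on square grids, the margin has exact order $N^{-1/2}$ in the number of agents, and one-step correlations between adjacent links attain this order.

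## I. Introduction

Distributed control of multiagent systems (MASs) is attractive because one local controller can serve networks of very different sizes. For identical linear agents, decomposition along the eigenvectors of the graph Laplacian makes the analysis equally scalable [2]. A guarantee obtained in this way is most useful if it also survives the imperfections of wireless communication at every size.

Most results on stochastic packet loss restrict how the losses may depend on each other. Scalable tests for independent links are derived in [3], [4]. Exact conditions for links that fail simultaneously are given in [5], together with sufficient conditions for general Markov losses. The input-output approach of [6], [7] treats multiplicative uncertainty that is independent over time.

Hespe, Datar and Werner [1] go beyond these models. They certify a polytope of Markov chains whose rows are mixtures of independent link distributions, and show that it has non-empty relative interior. Sufficiently weak spatio-temporal correlations are therefore harmless for a given network. They leave open how to bound the margin explicitly. For a scalable design, the decisive part of this question is whether the margin stays positive as the network grows. For first-order consensus it does [1, Proposition 7].

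Loss of stability with growing size is known in deterministic networks. Tegling, Bamieh and Sandberg [8] prove it for integrator chains of order at least three under static relative feedback on non-expander graphs. They also prove it for double integrators on certain directed graphs; see also [9]. These designs fail even with ideal communication, whereas second-order consensus on undirected graphs scales stably. Baumann, Sokolov and Tyloo [10] show that periodic coupling can destabilise second-order consensus by parametric resonance, and that mechanism appears in one case of our proof.

The present paper considers arbitrary linear agents that do scale with ideal communication. It identifies exactly which of them retain a margin against correlated loss, and on which graph families. To our knowledge, no such characterisation was available before.

Section II introduces the model and the relevant class of agents. Section III derives guaranteed margins, and Section IV proves the converse and the characterisation. Section V discusses two applications, and Section VI concludes.

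### A. Contribution

All results concern undirected graphs with symmetric losses and bounded Laplacian spectrum, under the nominal stability condition of Assumption 1. The main result, Theorem 9, states that a size-independent margin exists exactly for expander families and for agents that are *diffusive cascades* (Definition 2). It has two components:

1. Theorem 2 and Corollary 4 give explicit margins in these two cases.
2. Theorem 8 shows that, for every other agent, the polytope of [1] contains a destabilising Markov chain on every graph of sufficiently small algebraic connectivity. This holds however narrow the probability interval is.

The second component is the main difficulty, since neither the graph nor the agent may be chosen and the loss process must be a homogeneous first-order chain. It also yields a lower bound on the number of values per packet (Corollary 10). Proposition 11 determines the exact order of the margin for double integrators on square grids, in a stated range of gains and probabilities.

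### B. Definitions & Notation

We write $\operatorname{sr}X$ for the spectral radius, and call $X$ Schur if $\operatorname{sr}X<1$. The norm $\|\cdot\|$ is Euclidean or induced Euclidean. The norm $\|\cdot\|_\infty$ is the maximum norm of a vector or the $H_\infty$ norm of a transfer function. A *word* in two matrices $A,B$ is a finite product of them, the empty word being $I$. A pair of complex matrices is *irreducible* if it has no non-trivial common invariant subspace. Every pair can be brought, by a common complex similarity, to block upper triangular form with irreducible diagonal pairs.

Besides Brouwer's fixed-point theorem, we use three standard facts.

- **(F1)** The words in an irreducible pair of $n\times n$ matrices span $\mathbb C^{n\times n}$ (Burnside's theorem [11]).
- **(F2)** Let $\mu$ be an eigenvalue of $X$ with spectral projection $Q$. The eigenvalues of $X+\epsilon Y$ that tend to $\mu$ as $\epsilon\to0$ have sum $\mu\operatorname{tr}Q+\epsilon\operatorname{tr}(QY)+O(\epsilon^2)$. If $\mu$ is semisimple, they equal $\mu+\epsilon\mu'+o(\epsilon)$, where $\mu'$ runs through the eigenvalues of $QYQ$ on the range of $Q$ [12, Chapter II].
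- **(F3)** If $X$ has independent entries in $[0,1]$, then $\mathbb P(d^\top(X-\mathbb EX)\ge t)\le\exp(-2t^2/\|d\|^2)$ for $t>0$ and $d\neq0$ (Hoeffding's inequality [13]).

Graphs are simple, undirected and connected, with $N\ge2$ vertices and $m$ edges. The oriented incidence matrix $D$ has columns $b_e$. We set $L(q)=D\operatorname{diag}(q)D^\top$ for $q\in\mathbb R^m$. The Laplacian $L^0=L(\mathbf 1)$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$ besides zero. All degrees are at most $\lambda_N$. From $\lambda_2\ge4/N^2$ [14] and $m\ge N/2$ we obtain

$$\lambda_2\ge m^{-2}.\tag{1}$$

A family of graphs is called an *expander family* if $\inf\lambda_2>0$.

## II. Multiagent Systems with Packet Loss

### A. System & Packet Loss Model

Let $\theta_k\in\{0,1\}^m$ record which links transmit at time $k$. As in [1], the MAS is the decomposable system

$$x_{k+1}=\mathcal A(\theta_k)x_k,\qquad \mathcal A(q)=I_N\otimes A+L(q)\otimes B.\tag{2}$$

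The matrices $A,B\in\mathbb R^{n\times n}$ are called $A^d,A^c$ in [1]. They include the states of any local linear time-invariant controller. The projection $\Pi=(I_N-\frac1N\mathbf 1\mathbf 1^\top)\otimes I_n$ onto the disagreement space commutes with every $\mathcal A(q)$.

Fix $\bar\lambda>0$ and call a graph *admissible* if $\lambda_N\le\bar\lambda$. Throughout the paper we impose the usual size-independent condition for consensus without loss.

**Assumption 1.** The matrix $A+\lambda B$ is Schur for all $\lambda\in(0,\bar\lambda]$.

In particular, $\operatorname{sr}A\le1$. Let $f(q)$ denote the product distribution on $\{0,1\}^m$ with mean $q$. For $0\le\rho_l\le\rho_u\le1$ we use two loss models.

- $\boldsymbol\Gamma[\rho_l,\rho_u]$ is the set of transition probability matrices on $\{0,1\}^m$ whose rows are mixtures of distributions $f(q)$ with $q\in[\rho_l,\rho_u]^m$. Since $f$ is affine in each coordinate, this is the polytope $\operatorname{conv}\hat{\boldsymbol\Gamma}_m$ of [1].
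- $\mathcal L[\rho_l,\rho_u]$ is the set of all processes with $\mathbb E[\theta_k\mid\theta_0,\dots,\theta_{k-1}]\in[\rho_l,\rho_u]^m$ for $k\ge1$.

The second model contains every chain of the first. It restricts neither the dependence between simultaneous losses nor the length of the memory. We prove stability for the larger model and instability for the smaller one.

**Definition 1.** The MAS reaches *mean-square consensus* if $\mathbb E\|\Pi x_k\|^2\to0$ for every $x_0$ and, in the case of a transition probability matrix, every $\theta_0$. It *diverges* if $\limsup_k(\mathbb E\|\Pi x_k\|^2)^{1/k}>1$ for some initial condition.

### B. Diffusive Cascades

First-order consensus has $A=1$ and $B<0$. The following definition extends this structure to general agents.

**Definition 2.** A pair $(A,B)$ of complex matrices is *diffusive* if, for every eigenvalue $\zeta$ of $A$ with $|\zeta|=1$ and spectral projection $P_\zeta$,

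1. $\zeta$ is semisimple, and
2. all eigenvalues of $\bar\zeta P_\zeta BP_\zeta$ on the range of $P_\zeta$ have negative real part.

The pair is a *diffusive cascade* if a common complex similarity makes $A$ and $B$ block upper triangular with diffusive diagonal pairs $(A_j,B_j)$.

A cascade may have Jordan blocks on the unit circle, provided that they arise only from the connections between its stages. The property can be checked without finding the similarity.

**Proposition 1.** *Under Assumption 1, $(A,B)$ is a diffusive cascade if and only if*

*a) $\operatorname{tr}\big(W(A-\zeta I)P_\zeta\big)=0$ for all words $W$ and all unit-circle eigenvalues $\zeta$ of $A$, and*

*b) $\operatorname{sr}(A+\lambda B)\le1-c\lambda$ for some $c>0$ and all small $\lambda>0$.*

*Proof.* The matrix $J_\zeta=(A-\zeta I)P_\zeta$ is a polynomial in $A$. In any block triangular form, its $j$th diagonal block vanishes exactly if $\zeta$ is not a defective eigenvalue of $A_j$. Hence a diffusive cascade satisfies a).

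Conversely, a) gives $\operatorname{tr}((XJ_\zeta)^k)=0$ for all $k\ge1$ and all $X$ in the span of the words. Thus $XJ_\zeta$ is nilpotent, and each of its diagonal blocks has zero trace. In a form with irreducible diagonal pairs, (F1) then forces the diagonal blocks of $J_\zeta$ to vanish.

Finally, take any form in which the unit-circle eigenvalues of each $A_j$ are semisimple. By (F2), the eigenvalues of $A_j+\lambda B_j$ that start at $\zeta$ have modulus $1+\lambda\operatorname{Re}\mu+o(\lambda)$, where $\mu$ runs through the eigenvalues in item 2 of Definition 2. All diagonal pairs are therefore diffusive exactly if b) holds. ∎

Words of length less than $n^2$ span all words, so a) consists of finitely many equations.

## III. Guaranteed Robustness Margins

### A. A Test for Arbitrary Correlations

Take any common block upper triangular form of $(A,B)$, possibly with a single block, and any factorisations $B_j=U_jV_j$. Define

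$$T_{j,\lambda}(z)=\lambda V_j(zI-A_j-\lambda B_j)^{-1}U_j .$$

For a given graph and $p\in(0,1]$, put

$$\gamma_\infty=\max_{j,\;i\ge2}\|T_{j,p\lambda_i}\|_\infty,\qquad
\gamma_2^2=\max_{j,\;i\ge2}\Big\|\frac1{2\pi}\int_0^{2\pi}T_{j,p\lambda_i}(e^{\mathrm i\omega})^*\,T_{j,p\lambda_i}(e^{\mathrm i\omega})\,d\omega\Big\| .$$

Note that $\gamma_2\le\gamma_\infty$. The next test combines the deterministic small-gain argument with its mean-square counterpart, for which see [6], [7].

**Theorem 2.** *Let Assumption 1 hold and let the graph be admissible. Let $0<p\in[\rho_l,\rho_u]$, $\delta=\max(p-\rho_l,\rho_u-p)$ and $v=\max_{\rho\in[\rho_l,\rho_u]}\sqrt{\rho(1-\rho)}$. If*

$$\delta\gamma_\infty+v\gamma_2<p,\tag{3}$$

*then the MAS reaches mean-square consensus for every process in $\mathcal L[\rho_l,\rho_u]$.*

*Proof.* We may assume $x_0=\Pi x_0$. Write $\|w\|_{[t]}^2=\sum_{k=1}^t\mathbb E\|w_k\|^2$, and call $w$ square summable if this is bounded in $t$. We show by backward induction on $j$ that the state component $\xi$ belonging to block $j$ is square summable.

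Let $q_k=\mathbb E[\theta_k\mid\theta_0,\dots,\theta_{k-1}]$ and

$$y_k=(D^\top\otimes V_j)\xi_k,\quad u_k=(\operatorname{diag}(q_k-p\mathbf 1)\otimes I)y_k,\quad w_k=(\operatorname{diag}(\theta_k-q_k)\otimes I)y_k .$$

For $k\ge1$,

$$\xi_{k+1}=(I\otimes A_j+pL^0\otimes B_j)\xi_k+(D\otimes U_j)(u_k+w_k)+d_k.\tag{4}$$

The input $d$ comes from the later blocks and is square summable by the induction hypothesis.

Since $y_k$ is determined by $\theta_0,\dots,\theta_{k-1}$, the sequence $w$ is a martingale difference. Its squared norm $\sum_e(\theta_k(e)-q_k(e))^2\|y_k(e)\|^2$ contains no products of different links. Hence $\|w\|_{[t]}\le v\|y\|_{[t]}$, whatever the spatial correlation. Also $\|u\|_{[t]}\le\delta\|y\|_{[t]}$.

The state matrix in (4) is Schur on the disagreement space. Thus $y=\mathcal T(u+w)+y^0$, with $y^0$ square summable and $\mathcal T$ a stable causal time-invariant system. A singular value decomposition of $D$ shows that $\mathcal T$ is unitarily equivalent to the direct sum of the systems $T_{j,p\lambda_i}/p$, $i\ge2$, and a zero block. This gives $\|\mathcal Tu\|_{[t]}\le\gamma_\infty\|u\|_{[t]}/p$. Martingale differences at different times are uncorrelated, so Parseval's identity gives $\|\mathcal Tw\|_{[t]}\le\gamma_2\|w\|_{[t]}/p$. Altogether,

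$$\|y\|_{[t]}\le p^{-1}(\delta\gamma_\infty+v\gamma_2)\|y\|_{[t]}+\|y^0\|_{[t]} .$$

By (3), $y$ is square summable. So are $u$, $w$ and, by (4), $\xi$. ∎

### B. Size-Independent Margins

**Lemma 3.** *If $(A,B)$ is diffusive and satisfies Assumption 1, then $\lambda\|(zI-A-\lambda B)^{-1}\|$ is bounded for $|z|=1$ and $0<\lambda\le\bar\lambda$.*

*Proof.* Otherwise there is a sequence of triples $(\lambda,z,x)$ with $\|x\|=1$ along which

$$\lambda^{-1}(zI-A-\lambda B)x\to0 .$$

Assumption 1 and compactness force $\lambda\to0$. Along a subsequence, $z\to\zeta$ and $x\to x_*$, with $Ax_*=\zeta x_*$. Put $P=P_\zeta$. Semisimplicity gives $PA=\zeta P$, and therefore

$$\lambda^{-1}(z-\zeta)Px-PBx\to0 .$$

Since $Px\to x_*\ne0$, the ratio $(z-\zeta)/\lambda$ converges to some $\mu$ with $PBx_*=\mu x_*$. From $|z|=|\zeta|=1$ we get $\operatorname{Re}(\bar\zeta\mu)=0$, contradicting Definition 2. ∎

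**Corollary 4.** *Let Assumption 1 hold and let $(A,B)$ be a diffusive cascade. With the form in Definition 2, the number $\gamma=\max_j\sup_{0<\lambda\le\bar\lambda}\|T_{j,\lambda}\|_\infty$ is finite, and the following hold.*

*i) On every admissible graph, mean-square consensus is reached for every process in $\mathcal L[\,1-(1+\gamma)^{-2},\,1]$.*

*ii) Let $[p-\delta,p+\delta]\subseteq[0,1]$ with $\delta\gamma<p$. For all sufficiently small $\kappa>0$, the agent $(A,\kappa B)$ reaches mean-square consensus on every admissible graph for every process in $\mathcal L[p-\delta,p+\delta]$.*

*For any agent satisfying Assumption 1, claim i) holds on all admissible graphs with $\lambda_2\ge\underline\lambda>0$ if the supremum defining $\gamma$ is taken over $[\underline\lambda,\bar\lambda]$.*

*Proof.* Finiteness of $\gamma$ follows from Lemma 3, and in the last claim from compactness. For i), take $p=1$ and $\delta=(1+\gamma)^{-2}$. Then $v\le\sqrt\delta$, so the left side of (3) is at most $\gamma(2+\gamma)/(1+\gamma)^2<1$.

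For ii), scaling $B$ by $\kappa\le1$ replaces $T_{j,\lambda}$ by $T_{j,\kappa\lambda}$. As $\lambda\to0$, the functions $T_{j,\lambda}$ stay bounded by $\gamma$ and tend to zero at all but finitely many points of the unit circle. By dominated convergence, $\gamma_2\to0$ as $\kappa\to0$, uniformly over admissible graphs. Hence (3) holds for small $\kappa$. ∎

## IV. Characterisation of Size-Independent Robustness

The converse takes three steps. First, the link states of a large network can store information reliably, even if each link is only weakly influenced by the past. Second, correlations over several steps can add any word containing $B$ to the mean dynamics while keeping the Laplacian modes decoupled. Third, for any agent that is not a diffusive cascade, one such word and a slow modulation destabilise the slowest mode.

### A. Memory in the Link States

The first lemma uses random coding in the sense of Shannon [15]. A fixed-point correction then removes all influence of the code on the mean dynamics.

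**Lemma 5.** *Let $\delta>0$ and $[p-3\delta,p+3\delta]\subseteq[\rho_l,\rho_u]$. Let $\{s_k\}$ be a homogeneous Markov chain on a finite set $\mathcal S$, and let $q:\mathcal S\to[p-\delta,p+\delta]^m$. Suppose that*

$$\beta:=2|\mathcal S|e^{-\delta^2m/32}\le\delta/8 .$$

*Then there are $\Gamma\in\boldsymbol\Gamma[\rho_l,\rho_u]$ and a distribution of $\theta_0$ such that, for all $x_0$ and $k$,*

$$\mathbb E\|\Pi x_k\|^2\ge(1-\beta)^k\,\big\|\Pi\,\mathbb E\big[\mathcal A(q(s_{k-1}))\cdots\mathcal A(q(s_0))\big]x_0\big\|^2.\tag{5}$$

*Proof.* *Code.* Give each $s\in\mathcal S$ two codewords $c(s,\pm)=q(s)\pm\delta\eta(s)$ with $\eta(s)\in\{-1,1\}^m$. We claim that codewords of different states can be kept at distance at least $\delta\sqrt m/2$.

Choose the vectors $\eta(s)$ one after another, uniformly at random. Each entry of a new codeword differs from that of a fixed earlier codeword by at least $\delta$ with probability at least $1/2$, independently of the other entries. By (F3), fewer than $m/4$ entries do so with probability at most $e^{-m/8}$. Since $4|\mathcal S|e^{-m/8}\le2\beta<1$, a suitable choice exists at each step.

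*Decoding.* Let $\operatorname{dec}(\theta)$ be the state of a codeword nearest to $\theta$, with ties broken by a fixed rule. Fix $c=c(s,\pm)$, and let $\theta\sim f(\tilde q)$ with $\|\tilde q-c\|_\infty\le\delta/8$.

If $\operatorname{dec}(\theta)\ne s$, then $d^\top(\theta-c)\ge\|d\|^2/2$, where $d=c'-c$ for some codeword $c'$ of another state. Since $\|\tilde q-c\|\le\|d\|/4$, this implies $d^\top(\theta-\tilde q)\ge\|d\|^2/4$. By (F3), that event has probability at most $e^{-\|d\|^2/8}\le e^{-\delta^2m/32}$. Hence $\mathbb P(\operatorname{dec}(\theta)\ne s)\le\beta$.

*Correction.* The map $g(\tilde q)=\mathbb E[\theta\mid\operatorname{dec}(\theta)=s]$ is continuous on the cube $\|\tilde q-c\|_\infty\le\delta/8$, and $\|g(\tilde q)-\tilde q\|_\infty\le\beta$. Thus $\tilde q\mapsto c+\tilde q-g(\tilde q)$ maps the cube into itself. Brouwer's theorem gives a point $\tilde q(s,\pm)\in[\rho_l,\rho_u]^m$ with

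$$g(\tilde q(s,\pm))=c(s,\pm).$$

*The chain.* Given $\theta_k$, draw $s'_{k+1}$ by one transition of $\{s_k\}$ from the state $\operatorname{dec}(\theta_k)$. Then draw a fair sign $\iota_{k+1}$, and finally $\theta_{k+1}\sim f(\tilde q(s'_{k+1},\iota_{k+1}))$. This defines $\Gamma\in\boldsymbol\Gamma[\rho_l,\rho_u]$. Generate $\theta_0$ in the same way, with $s'_0$ distributed as $s_0$.

Prescribe values of $s'_j$ and $\iota_j$ for $j<k$. Consider the event that these values occur and that $\operatorname{dec}(\theta_j)=s'_j$ for all $j<k$. Its probability is at least $(1-\beta)^k2^{-k}$ times the probability of the same state sequence under $\{s_k\}$. Conditionally on it, $\theta_0,\dots,\theta_{k-1}$ are independent with means $c(s'_j,\iota_j)$. Since $\mathcal A$ is affine, the conditional mean of $x_k$ is

$$\mathcal A(c(s'_{k-1},\iota_{k-1}))\cdots\mathcal A(c(s'_0,\iota_0))\,x_0 .$$

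Apply Jensen's inequality on each of these disjoint events, and once more to the resulting average over states and signs. The independent signs average out, which gives (5). ∎

### B. Shaping the Mean Dynamics

**Lemma 6.** *Let $W$ be a word of length $\tau$ that contains $B$. Let $p,\delta>0$ and $\chi=\lceil2\bar\lambda\rceil$. There is $\epsilon_0>0$, independent of the graph, with the following property. For every admissible graph and every real $|\epsilon|\le\epsilon_0$, there is a random tuple $(q_1,\dots,q_\tau)$ of vectors in $\{p-\delta,p+\delta\}^m$ that takes at most $2^{\chi\tau}$ values and satisfies*

$$\mathbb E[\mathcal A(q_\tau)\cdots\mathcal A(q_1)]=\mathcal A(p\mathbf 1)^\tau+\epsilon\,L^0\otimes W.\tag{6}$$

*Proof.* Every edge meets fewer than $\chi$ others, so greedy colouring splits the edges into $\chi$ matchings. Their Laplacians satisfy $\sum_cL_c=L^0$ and $L_c^2=2L_c$. Put $Y_0=\mathcal A(p\mathbf 1)$ and $Y_c=L_c\otimes B$ for $c=1,\dots,\chi$.

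Let $n_B\ge1$ be the number of letters $B$ in $W$. Substituting $I\otimes A$ for $A$ and $Y_c$ for $B$ in $W$ gives $2^{n_B-1}L_c\otimes W$. Sum over $c$, insert $I\otimes A=Y_0-p\sum_{c\ge1}Y_c$, and expand. The result is

$$L^0\otimes W=\sum_{\mathbf c\in\{0,\dots,\chi\}^\tau\setminus\{0\}}a_{\mathbf c}\,Y_{c_\tau}\cdots Y_{c_1},$$

with real coefficients that depend only on the word, $p$ and $\chi$.

For a sign array $\eta\in\{-1,1\}^{\tau\times\chi}$, let $q_t$ equal $p+\delta\eta_{t,c}$ on the edges of colour $c$. Then $\mathcal A(q_t)=Y_0+\delta\sum_{c\ge1}\eta_{t,c}Y_c$. Define

$$\Phi(\eta)=\mathcal A(q_\tau)\cdots\mathcal A(q_1),\qquad g(\eta)=\sum_{\mathbf c\ne0}a_{\mathbf c}\prod_{t:\,c_t\ne0}\frac{\eta_{t,c_t}}{\delta}.$$

For uniformly distributed $\eta$, we have $\mathbb Eg=0$, $\mathbb E\Phi=Y_0^\tau$ and $\mathbb E[g\Phi]=L^0\otimes W$. If $|\epsilon|\max|g|\le1$, then $1+\epsilon g$ is a probability density with respect to the uniform distribution. Drawing $\eta$ from it gives (6). ∎

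### C. Destabilising a Slow Mode

For a word $W$ of length $\tau$ and a real number $\epsilon$, set

$$M(\lambda)=(A+\lambda B)^\tau+\epsilon\lambda W .$$

The next proof uses a scaling of Jordan chains familiar from Lidskii's perturbation theory [16].

**Lemma 7.** *Let Assumption 1 hold, let $(A,B)$ not be a diffusive cascade, and let $0<p_1<p_2$. There is a word $W$ containing $B$ with the following property. For every $\epsilon_0>0$, there are a real $|\epsilon|\le\epsilon_0$ and constants $C>0$, $\varrho>1$ such that every sufficiently small $\lambda>0$ admits integers $k_1,k_2\ge0$ with*

$$k_1+k_2\le C/\lambda,\qquad\operatorname{sr}\big(M(p_2\lambda)^{k_2}M(p_1\lambda)^{k_1}\big)\ge\varrho.\tag{7}$$

*Proof.* In a block triangular form with irreducible diagonal pairs, some pair is not diffusive. The product in (7) is block triangular too, so it suffices to treat that pair, which we again call $(A,B)$.

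Let $r$ be the largest size of a Jordan block of $A$ on the unit circle. If $r\ge2$, let $\zeta$ be the eigenvalue of such a block. If $r=1$, let $\zeta$ be an eigenvalue at which item 2 of Definition 2 fails. Replacing $(A,B)$ by $(\bar\zeta A,\bar\zeta B)$ multiplies $M$ by a number of modulus one, so we may assume $\zeta=1$. Let $P$ be its spectral projection.

*Step 1: Choice of the word.* Suppose $r\ge2$. The matrix $\Lambda=(A-I)^{r-1}P$ is non-zero and nilpotent, and $A\Lambda=\Lambda A=\Lambda$. By (F1), some word satisfies $\operatorname{tr}(\Lambda W)\ne0$. It contains $B$, because $\operatorname{tr}(\Lambda A^j)=\operatorname{tr}\Lambda=0$.

Suppose $r=1$. On the range of $P$, the matrix $PBP$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$. Let $Q$ be its spectral projection, extended by zero on the kernel of $P$. Then $AQ=QA=Q$, so $Q(I-A-\bar\lambda B)=-\bar\lambda QB$. Since $A+\bar\lambda B$ is Schur,

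$$\bar\lambda\sum_{j\ge0}\operatorname{tr}\big(QB(A+\bar\lambda B)^j\big)=-\operatorname{tr}Q<0 .$$

Hence some word containing $B$ satisfies $\operatorname{Re}\operatorname{tr}(QW)\ne0$.

In both cases, appending letters $A$ to $W$ preserves the trace. We make the length $\tau$ a prime so large that no eigenvalue of $A$ other than $1$ has $\tau$th power $1$. Then $P$ is also the spectral projection of $A^\tau$ at $1$. The unit-circle Jordan blocks of $A^\tau$ have the same sizes as those of $A$, and

$$M(\lambda)=A^\tau+\lambda Z+O(\lambda^2),\qquad Z=\sum_{j=0}^{\tau-1}A^{\tau-1-j}BA^j+\epsilon W .$$

*Step 2: Scaling.* Fix $\epsilon$ and put $h=\lambda^{1/r}$. We claim that, in a basis that depends on $h$ but not on $i\in\{1,2\}$,

$$M_i:=M(p_i\lambda)=S+hF_i+o(h).\tag{8}$$

Here $S$ has bounded powers, and $1$ is a semisimple eigenvalue of $S$ with projection $P$. For $r=1$, take $S=A^\tau$ and $F_i=p_iZ$.

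For $r\ge2$, take a Jordan basis of $A^\tau$, with each chain starting at its eigenvector. Multiply the $j$th vector of every unit-circle chain by $h^{j-1}$, and all other basis vectors by $h^{1/2}$. The superdiagonal ones in the unit-circle blocks become $h$. An entry of $\lambda Z$ that maps the first vector of a unit-circle chain to the $r$th vector of a unit-circle chain becomes $h$ times the corresponding entry of $Z$. All other entries of $\lambda Z$, and the remainder $O(\lambda^2)$, become $O(h^{3/2})$.

Thus (8) holds, with $S$ obtained from $A^\tau$ by deleting those superdiagonal ones. The matrix $F_i$ consists of the deleted ones and $p_i$ times the surviving entries of $Z$. The coordinate projection $P$ is unaffected by the scaling.

*Step 3: The slow limit.* Let $G_i=PF_iP$, and let $k_i=\lfloor t_i/h\rfloor$ for fixed $t_i\ge0$. In a suitable induced norm, $S$ has norm at most one. Hence $M_i^{k_i}$ is bounded as $h\to0$.

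Let $P_h=P+O(h)$ be the spectral projection of $M_i$ for its eigenvalues near $1$. Since $(S-I)P=P(S-I)=0$,

$$P_h(S-I)P_h=(P_h-P)(S-I)(P_h-P)=O(h^2).$$

Therefore $(M_i-I)P_h=hG_i+o(h)$, and

$$M_i^{k_i}P=\big(I+(M_i-I)P_h\big)^{k_i}P_h+O(h)\longrightarrow e^{t_iG_i}P .$$

Every limit point of the bounded family $M_2^{k_2}M_1^{k_1}$ thus leaves the range of $P$ invariant and acts there as $e^{t_2G_2}e^{t_1G_1}$. The spectral radius is continuous, and $1/h\le1/\lambda$ for $\lambda\le1$. It therefore suffices to choose $\epsilon,t_1,t_2$ so that $e^{t_2G_2}e^{t_1G_1}$ has spectral radius greater than one on the range of $P$.

*Step 4: The case $r=1$.* Here $G_1=p_1(\tau PBP+\epsilon PWP)$. By (F2), a group of eigenvalues of $G_1/p_1$ has sum

$$\tau\mu\operatorname{tr}Q+\epsilon\operatorname{tr}(QW)+O(\epsilon^2).$$

Its real part is positive for small $\epsilon$ of the appropriate sign. Take $t_1=1$ and $t_2=0$.

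*Step 5: The case $r\ge2$.* The chains of length $r$ at the eigenvalue $1$ span a subspace that is invariant under both $G_i$. On it, the differential equation with matrix $G_i$ is the first-order form of $y^{(r)}=p_iKy$. The matrix $K$ collects the entries of $Z$ from the first to the last vectors of these chains. Consequently,

$$\operatorname{tr}K=\operatorname{tr}\big((A^\tau-I)^{r-1}PZ\big)=\tau^{r-1}\big(\tau\operatorname{tr}(\Lambda B)+\epsilon\operatorname{tr}(\Lambda W)\big).$$

Choose $|\epsilon|\le\epsilon_0$ so that this is non-zero. Then $K$ has an eigenvalue $\mu\ne0$, and along its eigenvector both equations reduce to the scalar equations $y^{(r)}=p_i\mu y$.

Unless $r=2$ and $\mu$ is a negative real number, some $r$th root of $p_1\mu$ has positive real part. We then take $t_1=1$ and $t_2=0$.

In the remaining case we use square-wave parametric resonance [17]. Put $\omega_i=\sqrt{-p_i\mu}$ and $t_i=\pi/(2\omega_i)$. The product of the two flows is

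$$\begin{bmatrix}0&\omega_2^{-1}\\-\omega_2&0\end{bmatrix}\begin{bmatrix}0&\omega_1^{-1}\\-\omega_1&0\end{bmatrix}=-\begin{bmatrix}\omega_1/\omega_2&0\\0&\omega_2/\omega_1\end{bmatrix},$$

whose spectral radius is $\sqrt{p_2/p_1}>1$. ∎

### D. The Characterisation

**Theorem 8.** *Let Assumption 1 hold and let $(A,B)$ not be a diffusive cascade. For all $0\le\rho_l<\rho_u\le1$ there is $\lambda_0>0$ such that, on every admissible graph with $\lambda_2\le\lambda_0$, the MAS diverges for some $\Gamma\in\boldsymbol\Gamma[\rho_l,\rho_u]$.*

*Proof.* Put

$$p=\tfrac12(\rho_l+\rho_u),\qquad\delta=\tfrac16(\rho_u-\rho_l),\qquad p_1=p-\tfrac\delta2,\qquad p_2=p+\tfrac\delta2 .$$

Take $W$ from Lemma 7. Let $\epsilon_0$ be valid in Lemma 6 for both parameter pairs $(p_i,\delta/2)$. Then take $\epsilon,C,\varrho$ from Lemma 7. None of these choices depends on the graph.

Consider an admissible graph with small $\lambda_2$, and let $v_2$ be a corresponding real eigenvector of $L^0$. Apply Lemma 6 with parameters $p_i$, $\delta/2$ and $p_i\epsilon$. The result is a random tuple of *type $i$*, with entries in $[p-\delta,p+\delta]$. Its mean transition matrix maps $v_2\otimes x$ to $v_2\otimes M(p_i\lambda_2)x$.

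Let $k_1,k_2$ be as in (7) for $\lambda=\lambda_2$. Concatenate independent tuples periodically, first $k_1$ of type 1 and then $k_2$ of type 2. By (1), the period satisfies

$$k_*=\tau(k_1+k_2)\le C\tau m^2 .$$

The time modulo $k_*$ and the current tuple together form a homogeneous Markov chain with at most $2^{\chi\tau}k_*$ states. The mean transition matrix over $j$ periods is $\Phi^j$, where $\Phi$ is that over one period. By (7), some real $x_0=v_2\otimes x$ satisfies $\limsup_j\|\Pi\Phi^jx_0\|^{1/j}\ge\varrho$.

We now apply Lemma 5 to this chain. Here $\beta=O(m^2e^{-\delta^2m/32})$, and (1) gives $m\to\infty$ as $\lambda_2\to0$. For $\lambda_2$ below a threshold that does not depend on the graph, we therefore have $\beta\le\delta/8$ and $(1-\beta)^{k_*}\varrho^2>1$. By (5), the MAS diverges for a random $\theta_0$, and hence for one of its finitely many values. ∎

**Theorem 9.** *Let Assumption 1 hold, and let $\mathfrak G$ be any non-empty family of admissible graphs. The following are equivalent.*

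*i) There are $\rho_l<\rho_u$ such that mean-square consensus is reached on every graph in $\mathfrak G$ for every $\Gamma\in\boldsymbol\Gamma[\rho_l,\rho_u]$.*

*ii) There is $\rho_l<1$ such that mean-square consensus is reached on every graph in $\mathfrak G$ for every process in $\mathcal L[\rho_l,1]$.*

*iii) $\mathfrak G$ is an expander family or $(A,B)$ is a diffusive cascade.*

*Proof.* Corollary 4 shows that iii) implies ii). The inclusion of the two loss models shows that ii) implies i). If iii) fails, then $\mathfrak G$ contains graphs with arbitrarily small $\lambda_2$, and Theorem 8 rules out i). ∎

*Remark.* Growing paths, lattices and planar graphs of bounded degree are not expanders [8]. On such networks, every valid consensus test for $\boldsymbol\Gamma[\rho_l,\rho_u]$ with $\rho_l<\rho_u$ must eventually fail unless the agent is a diffusive cascade. This includes the test of [1], and a less conservative analysis cannot prevent it.

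## V. Application Examples

### A. The Number of Values per Packet

To implement (2), an agent sends $\operatorname{rank}B$ linear functions of its state over each link. Theorem 9 bounds this number from below, whatever the order of the local controller.

**Corollary 10.** *Let Assumption 1 hold, and let statement i) of Theorem 9 hold for a family that is not an expander family. Then $\operatorname{rank}B$ is at least the algebraic multiplicity of each unit-circle eigenvalue of $A$.*

*Proof.* By Theorem 9, the agent is a diffusive cascade. In each diagonal pair, the compression of $B_j$ to the eigenspace of $\zeta$ is invertible. So $\operatorname{rank}B_j$ is at least the multiplicity of $\zeta$ in $A_j$. Sum over $j$ and use $\operatorname{rank}B\ge\sum_j\operatorname{rank}B_j$. ∎

For example, agents that agree on ramp trajectories have a double eigenvalue at $1$. Within model (2), they need at least two values per packet for a size-independent margin on a platoon or a lattice.

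The bound is attained for a chain of $n$ integrators. Indeed, if $\operatorname{sr}A\le1$ and $0<\kappa<2/\bar\lambda$, then $(A,-\kappa A)$ satisfies Assumption 1. Triangularising $A$ shows that it is a cascade of the diffusive scalar pairs $(a,-\kappa a)$. This is the type of coupling realised by the dynamic controllers of Scardovi and Sepulchre [18].

### B. Second-Order Consensus with Local Correlations

The chain in Theorem 8 has long memory and correlates distant links. The second example shows that neither feature is needed to destabilise a planar formation. Take $\bar\lambda=8$ and

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=-\begin{bmatrix}0\\1\end{bmatrix}\begin{bmatrix}k_p&k_d\end{bmatrix},\qquad 0<2k_p\le k_d\le\tfrac18,\quad\tfrac23<p<1.\tag{9}$$

With $\phi(z)=k_d(z-1)+k_p$, the characteristic polynomial of $A+\lambda B$ is

$$\psi_\lambda(z)=(z-1)^2+\lambda\phi(z).$$

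Jury's criterion confirms Assumption 1.

On the $\ell\times\ell$ grid, consider the disjoint unit squares whose lower left corner $(i,j)$ has odd coordinates. In each square, the right link *follows* the bottom link with sign $s_e=1$. The top link follows the left link with sign $s_e=-1$. Write $e'$ for the link that $e$ follows. Given $\theta_k$, let the links at time $k+1$ be independent, with

$$\mathbb P(\theta_{k+1}(e)=1\mid\theta_k)=p+s_e\delta\,(\theta_k(e')-p)\tag{10}$$

for followers and probability $p$ for all other links. This chain belongs to $\boldsymbol\Gamma[p-\delta,p+\delta]$.

Start it from $\theta_0\sim f(p\mathbf 1)$. Then each link on its own is an independent Bernoulli sequence with parameter $p$, and at each time all links are independent. The only dependence is within the pairs $(\theta_k(e'),\theta_{k+1}(e))$, which have correlation coefficient $\pm\delta$.

**Proposition 11.** *Under (9), there are $c,C,\delta_0>0$, depending only on $k_p,k_d,p$, such that the following hold on the $\ell\times\ell$ grid.*

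*i) If $\delta\le c/\ell$, mean-square consensus is reached for every process in $\mathcal L[p-\delta,p+\delta]$.*

*ii) If $C/\ell\le\delta\le\delta_0$, the MAS diverges for the chain (10).*

*Proof.* The grid is admissible and has $\lambda_2=4\sin^2(\pi/2\ell)$.

i) With a single block, $T_\lambda=-\lambda\phi/\psi_\lambda$. Put $d=k_d-k_p$. The $H_2$ formula for second-order systems gives

$$\|T_\lambda\|_{H_2}^2=\frac{2k_p/d+\lambda(k_d+d)}{4-\lambda(k_d+d)}\le2,\qquad0<\lambda\le8 .$$

For small $\lambda$, the roots of $\psi_\lambda$ have modulus $\sqrt{1-\lambda d}$ and are a distance of order $\sqrt\lambda$ apart. On the unit circle, $|\psi_\lambda|$ is therefore at least a constant times $\lambda^{3/2}$. Thus $\|T_\lambda\|_\infty=O(\lambda^{-1/2})$ and $\gamma_\infty=O(\ell)$. Since $\sqrt{2p(1-p)}<p$, condition (3) holds for small $c$.

ii) Let $\bar x_k=\mathbb Ex_k$. The variable $\theta_{k-1}(e')$ is independent of the earlier losses and the other entries of $\theta_{k-1}$, taken jointly. For a follower $e$ and $k\ge1$, this gives

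$$\mathbb E[(\theta_k(e)-p)x_k]=s_e\delta\,\mathbb E[(\theta_{k-1}(e')-p)x_k]=s_e\delta p(1-p)\,(b_{e'}b_{e'}^\top\otimes B)\,\bar x_{k-1}.$$

For all other links the left side vanishes. Orient the links rightwards and upwards, so that $b_e^\top b_{e'}=-1$. Using $B^2=-k_dB$, we obtain the exact recursion

$$\bar x_{k+1}=\mathcal A(p\mathbf 1)\bar x_k+p\alpha\,(H\otimes B)\,\bar x_{k-1},\qquad\bar x_{-1}=0,$$

where $\alpha=\delta(1-p)k_d$ and $H=\sum_es_eb_eb_{e'}^\top$.

Suppose that the MAS does not diverge. Then the $z$-transform of $\Pi\bar x_k$ converges for all $|z|>1$ and all $x_0$. Hence

$$zI-I\otimes A-p\big(L^0+\tfrac\alpha zH\big)\otimes B$$

is surjective on the complexified disagreement space. To contradict this, it suffices to find $|z|>1$ and an eigenvalue $\nu$ of $L^0+\frac\alpha zH$ on $\mathbf 1^\perp$ with $\psi_{p\nu}(z)=0$.

Work on $\mathbf 1^\perp$, and set $\tilde H=(L^0)^{-1/2}H(L^0)^{-1/2}$ and $R=\lambda_2(L^0)^{-1}$. We have $H=DJD^\top$ for a signed partial permutation matrix $J$, so $\|\tilde H\|\le1$. The symmetric matrix $R$ has the double eigenvalue $1$, and its other eigenvalues lie in $(0,1/2]$. An orthonormal basis of the top eigenspace consists of

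$$u(i,j)=-\tfrac{\sqrt2}{\ell}\cos\tfrac{\pi(i-1/2)}{\ell}$$

and its reflection $u(j,i)$. The increment of $u$ is $\sqrt{2\lambda_2}\sin(\pi i/\ell)/\ell$ along a horizontal link from column $i$, and zero along vertical links. The compression of $\tilde H$ to this eigenspace is therefore

$$\tilde H_0=\begin{bmatrix}0&-c_\ell\\c_\ell&0\end{bmatrix},\qquad c_\ell=\frac2{\ell^2}\Big(\sum_{i<\ell,\ i\text{ odd}}\sin\frac{\pi i}\ell\Big)^2\longrightarrow\frac2{\pi^2}.$$

For small complex $a$,

$$\lambda_2(L^0+aH)^{-1}=R^{1/2}(I+a\tilde H)^{-1}R^{1/2}.$$

The resolvent of $R$ has norm at most $4$ on the circle of radius $1/4$ about $1$. The associated spectral projection thus reduces the right side to a $2\times2$ matrix $I-a\tilde H_0+O(|a|^2)$, analytic in $a$, with bounds independent of $\ell$. The eigenvalues $\pm\mathrm ic_\ell$ of the normal matrix $\tilde H_0$ stay separated. So $L^0+aH$ has an eigenvalue

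$$\nu(a)=\lambda_2\big(1-\mathrm ic_\ell a+O(|a|^2)\big)$$

that is continuous on a disc about $a=0$. The disc and the error bound are uniform in large $\ell$.

For large $\ell$ and small $\alpha$, the map

$$z\longmapsto1+\mathrm i\sqrt{p\,\phi(z)\,\nu(\alpha/z)},$$

with the principal root, sends the disc $|z-1|\le2\sqrt{k_p\lambda_2}$ continuously into itself. A fixed point satisfies $\psi_{p\nu(\alpha/z)}(z)=0$ and

$$\operatorname{Re}z-1=\sqrt{pk_p\lambda_2}\,\Big(\tfrac12c_\ell\alpha+O(\alpha^2+\ell^{-1})\Big).$$

This is positive for $C/\ell\le\delta\le\delta_0$ if $C$ is large and $\delta_0$ is small. These inequalities also force $\ell$ to be large. ∎

The margin of this formation thus has exact order $1/\ell=N^{-1/2}$. Claim i) with $\delta=0$ shows that no purely spatial correlation can destabilise it at any size. By claim ii), an arbitrarily weak spatio-temporal correlation destabilises all sufficiently large grids. That correlation is invisible in the record of any single link and in any single snapshot of the network.

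## VI. Conclusions

This paper has characterised size-independent robustness to correlated packet loss for nominally scalable linear agents on undirected graphs with bounded Laplacian spectrum. Such a margin exists exactly if the graphs are expanders or the agent is a diffusive cascade. It can then be bounded from below through transfer functions of a single agent. In all other cases, arbitrarily weak dependence on the previous link state causes mean-square divergence once the algebraic connectivity is small enough.

The threshold $\lambda_0$ in Theorem 8 is not explicit, and almost-sure divergence is not claimed. The exact rate at which the margin vanishes was determined here only for the formations (9) on square grids. Finding it for general agents and graphs remains open.

## References

[1] C. Hespe, A. Datar, and H. Werner, "Robust stability for multiagent systems with spatio-temporally correlated packet loss," arXiv preprint, March 2024.

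[2] P. Massioni and M. Verhaegen, "Distributed control for identical dynamically coupled systems: A decomposition approach," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] C. Hespe, H. Saadabadi, A. Datar, H. Werner, and Y. Tang, "A decomposition approach to multiagent systems with Bernoulli packet loss," *IEEE Trans. Control Netw. Syst.*, vol. 11, 2024.

[4] C. Hespe and H. Werner, "A scalable approach for analysing multi-agent systems with heterogeneous stochastic packet loss," arXiv preprint, 2023.

[5] L. Xu, Y. Mo, and L. Xie, "Distributed consensus over Markovian packet loss channels," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] Z. Li and J. Chen, "Robust consensus for multi-agent systems communicating over stochastic uncertain networks," arXiv:1703.09877, 2017.

[7] B. Bamieh and M. Filo, "An input–output approach to structured stochastic uncertainty," *IEEE Trans. Autom. Control*, vol. 65, 2020.

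[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023; arXiv:2203.11708.

[9] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," arXiv:0811.3530, 2008.

[10] F. Baumann, I. M. Sokolov, and M. Tyloo, "Periodic coupling inhibits second-order consensus on networks," *Phys. Rev. E*, vol. 102, 2020; arXiv:2008.08163.

[11] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, 1991.

[15] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

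[16] J. Moro, J. V. Burke, and M. L. Overton, "On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure," *SIAM J. Matrix Anal. Appl.*, vol. 18, 1997.

[17] E. Meissner, "Über Schüttelerscheinungen in Systemen mit periodisch veränderlicher Elastizität," *Schweizerische Bauzeitung*, vol. 72, 1918.

[18] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.
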